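# The price of geometrically beta-mixing observations for learning with a bounded loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for learning algorithms are proved for independent and identically distributed (i.i.d.) samples. The standard way of carrying an arbitrary guarantee over to geometrically β-mixing data turns $m$ examples into about $m\ln m$ observations. We show that, for bounded losses, the logarithm of the sample size can be replaced by the logarithm of the accuracy. We first prove that a stationary geometrically β-mixing sequence, read at fixed times with bounded average spacing, contains an almost i.i.d. sample. This sample omits only a small fraction of the points read, and its law is a slight reweighting of the marginal. We then take any algorithm for a $[0,1]$-valued loss that has expected excess risk $\varepsilon$ from $m$ i.i.d. examples of every distribution, and convert it into one that has expected excess risk $2\varepsilon$ from $O(m\ln(1/\varepsilon))$ mixing observations. No capacity, convexity or stability assumption is made, and a high-probability version also holds. The conversion needs the mixing constants and calls the given algorithm exponentially many times. The factor $\ln(1/\varepsilon)$ is optimal in the worst case, already for least squares regression with hidden Markov data.

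## 1. Introduction

Learning theory is built mainly on i.i.d. samples, while much real data comes from time series, Markov chains and hidden Markov models. Mixing conditions have long been used to connect the two. For example, Nobel and Dembo (1993) showed that uniform laws of large numbers survive β-mixing, and Yu (1994) obtained rates by blocking. Vidyasagar (2003) developed PAC learning for mixing inputs. Steinwart et al. (2009) proved consistency of support vector machines for dependent data. Merlevède et al. (2009) proved Bernstein inequalities with only logarithmic losses under geometric mixing. Mohri and Rostamizadeh (2010) treated stable algorithms, and Agarwal and Duchi (2013) treated online algorithms. More recently, Ziemann et al. (2024) removed the mixing time from the leading term for the square loss under a norm equivalence condition, and Deb and Mukherjee (2024) obtained maximal inequalities under bracketing conditions.

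Zou et al. (2011) studied Tikhonov regularization with a general bounded loss and geometrically β-mixing observations. They closed by asking what essentially distinguishes generalization from such observations and generalization from i.i.d. samples. The bounds just listed address this question one method of proof at a time. They do not settle it for general losses, because some learnable problems have no uniform convergence at all (Shalev-Shwartz et al., 2010; Alon et al., 2021). We therefore ask it for an arbitrary algorithm: if $m$ i.i.d. examples suffice for accuracy $\varepsilon$, how many mixing observations suffice?

Two general methods are available. Blocking multiplies the sample size by order $\ln(m/\delta)$, where $\delta$ is the permitted failure probability. This factor grows with the complexity of the problem and with the confidence. A distribution-free algorithm can instead be made stable by subsampling (Shalev-Shwartz et al., 2010; see Gao et al., 2016, for learnability under β-mixing), but this costs a power of $1/\varepsilon$.

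It is tempting to use gaps of order $\ln(1/\varepsilon)$. The coupling of Berbee (1979) then gives an i.i.d. sample in which a small fraction of points has been replaced in a data-dependent way. The removed points cannot be recovered, however, and an arbitrary algorithm may depend on them. General reductions from adaptive to oblivious corruption enlarge the sample polynomially (Blanc and Valiant, 2025), and even adding correctly labelled points can harm optimal algorithms (Larsen et al., 2026).

Our results concern stationary sequences with $\beta(l)\le\mu\alpha^l$ and losses with values in $[0,1]$.

First, we show that the removed points are not needed. Among $n$ observations with average spacing $O(\ln(1/\eta))$, one can delete at most $\eta n$ so that the rest, once shuffled, are almost i.i.d. Their law has density at most $1+\eta$ with respect to the marginal, and the error does not grow with $n$ (Theorem 1). The deletions depend on the law of the process. A selection rule that does not know this law needs spacing of order $\ln n$ (Proposition 1).

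Second, an algorithm can search over the possible deletions and validate. When $\mu$ and $\alpha$ are known, this transfers every i.i.d. risk bound that holds for slight reweightings of the marginal, at a cost of a factor $O(\ln(1/\varepsilon))$ in sample size (Theorem 2). The guarantee is for the modified algorithm, which is not computationally efficient.

Third, for $\varepsilon\le10^{-4}$, the largest possible ratio of the mixing sample complexity at accuracy $2\varepsilon$ to the i.i.d. sample complexity at accuracy $\varepsilon$ is
$$\left\lceil\frac{\ln(\mu/\varepsilon)}{\ln(1/\alpha)}\right\rceil$$
up to absolute constants (Theorem 3).

Several ideas are borrowed. Cantor-like sets of times were used by Merlevède et al. (2009). That the dependence within pairs stays bounded once the pairing is forgotten is known from the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). Han and Niles-Weed (2024) prove a related result for permutation mixtures. Running an algorithm on all subsets and then selecting was used against additive contamination by Ben-David et al. (2023). The new step is to combine deletion and shuffling across all time scales, which turns mixing into additive contamination.

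Section 2 gives the definitions. Section 3 proves the probability inequality for the hidden sample. Section 4 derives the error bounds and the matching lower bound, and Section 5 concludes.

## 2. Preliminaries

Let $(z_i)_{i\in\mathbb Z}$ be a stationary sequence with values in a measurable space $Z$ and with marginal law $P$. We write $d_{TV}$ for the supremum, over events, of the difference of two probabilities. We write $|\nu|$ for the mass of a measure $\nu$. Independent auxiliary randomness is always allowed.

**Definition 1.** The β-mixing coefficient $\beta(l)$ is the total variation distance between the joint law of $((z_i)_{i\le0},(z_i)_{i\ge l})$ and the product of the laws of these two parts.

**Assumption 1.** There are constants $\mu\ge1$ and $0<\alpha<1$ such that $\beta(l)\le\mu\alpha^l$ for all $l\ge1$.

A learning problem consists of a set $\mathcal W$ of possible outputs, a hypothesis space $\mathcal H\subseteq\mathcal W$, and a loss $\ell:\mathcal W\times Z\to[0,1]$. The risk of $f$ under a law $Q$, and its empirical risk on a sample $S$, are
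$$\mathcal E_Q(f)=\int\ell(f,z)\,dQ(z),\qquad \mathcal E_S(f)=\frac1{|S|}\sum_{z\in S}\ell(f,z).$$
An algorithm is a possibly randomized map from samples to $\mathcal W$. Losses and algorithms are assumed measurable. The main example is Tikhonov regularization with a penalty $\Omega:\mathcal H\to[0,\infty)$,
$$f_{S,\lambda}\in\arg\min_{f\in\mathcal H}\{\mathcal E_S(f)+\lambda\Omega(f)\}.\tag{1}$$
With $\mathcal E^*=\inf_{f\in\mathcal W}\mathcal E_P(f)$, its regularization error is
$$D(\lambda)=\inf_{f\in\mathcal H}\{\mathcal E_P(f)-\mathcal E^*+\lambda\Omega(f)\}.$$

**Definition 2.** The sample complexity $m_{\rm iid}(\varepsilon)$ is the least $m\ge1$ for which some algorithm $A$ satisfies
$$\mathbb E\,\mathcal E_P(A(z_1,\dots,z_m))\le\inf_{f\in\mathcal H}\mathcal E_P(f)+\varepsilon$$
for every i.i.d. sequence. The sample complexity $m_\beta(\varepsilon)$ is defined in the same way, over all stationary sequences that satisfy Assumption 1 with the given $\mu$ and $\alpha$.

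**Remark 1.** For probability measures, $Q\le(1+\eta)P$ implies $d_{TV}(P,Q)\le\eta$. Hence $|\mathcal E_P(f)-\mathcal E_Q(f)|\le\eta$ for every $f$.

## 3. Probability inequalities for a hidden i.i.d. sample

The proof of the main inequality rests on three lemmas.

**Lemma 1** (Rio, 2009). *Let $p\ge2$, and let $X,Y\in L^p$ be real random variables with $\mathbb E[Y\mid X]=0$. Then*
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.$$

The next lemma is an $L^p$ form of the second moment bound for broken samples. The bound is independent of the number of pairs.

**Lemma 2.** *Let $(x_1,y_1),\dots,(x_h,y_h)$ be i.i.d. pairs with both marginals equal to $Q$ and with density $1+K$ with respect to $Q\otimes Q$. Let $p\ge2$, and suppose that $a=(p-1)\|K\|_{L^p(Q\otimes Q)}<1$. Then the $2h$ points, listed in uniformly random order, have a density $G$ with respect to $Q^{2h}$, and*
$$\|G-1\|_{L^p(Q^{2h})}\le\frac a{\sqrt{1-a^2}}.$$

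**Proof.** Permuting only the $y$'s gives the density
$$G_0=\frac1{h!}\sum_{\sigma}\prod_{i=1}^h\bigl(1+K(x_i,y_{\sigma(i)})\bigr).$$
Since $G$ is an average of coordinate permutations of $G_0$, it suffices to bound $\|G_0-1\|_p$. Expanding the product gives $G_0-1=\sum f_{I,I'}$. The sum is over $I,I'\subseteq\{1,\dots,h\}$ with $|I|=|I'|=j\ge1$, and
$$f_{I,I'}=\frac{(h-j)!}{h!}\sum_{\tau:I\to I'\text{ bijective}}\ \prod_{i\in I}K(x_i,y_{\tau(i)}).$$
The factors in each product are independent under $Q^{2h}$, so
$$\|f_{I,I'}\|_p\le\binom hj^{-1}\|K\|_p^j.$$
Both marginals equal $Q$, so $K$ integrates to zero in each variable. Hence $f_{I,I'}$ integrates to zero in each of its $2j$ variables.

Let $E_i$ denote integration in the $i$th of the $2h$ coordinates. Lemma 1 gives $\|g\|_p^2\le\|E_ig\|_p^2+(p-1)\|(1-E_i)g\|_p^2$ for every $g\in L^p$. Applying this to each coordinate in turn yields
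$$\|g\|_p^2\le\sum_{U}(p-1)^{|U|}\Bigl\|\prod_{i\in U}(1-E_i)\prod_{i\notin U}E_i\,g\Bigr\|_p^2,$$
where $U$ runs over all sets of coordinates. For $g=G_0-1$, the only components that can be nonzero are the $f_{I,I'}$. Therefore
$$\|G_0-1\|_p^2\le\sum_{j=1}^h\binom hj^2(p-1)^{2j}\binom hj^{-2}\|K\|_p^{2j}\le\frac{a^2}{1-a^2}.\qquad\square$$

Mixing controls total variation, whereas Lemma 2 needs an $L^p$ bound on a density. A small deletion supplies that bound.

**Lemma 3.** *Let $P$ be a probability measure on $E$. Let $r:E^2\to[0,1]$ be symmetric, with $\int r\,d(P\otimes P)\ge1-\zeta$ and $0\le\zeta\le1/100$. For a symmetric $r'$ with $0\le r'\le r$, put $w=\int r'\,d(P\otimes P)$. Let $Q$ be the marginal of the probability measure $w^{-1}r'\,(P\otimes P)$, and let $1+K$ be the density of this measure with respect to $Q\otimes Q$. Each of the following holds for a suitable choice of $r'$:*

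*(a) $w\ge1-3\zeta$ and $\|K\|_p\le4(5\zeta)^{1/p}$ for all $p\ge2$;*

*(b) $w\ge1-\zeta-4\zeta^2$ and $\|K\|_2^2\le6\zeta$.*

**Proof.** Put $v(x)=\int r(x,y)\,dP(y)$ and $B=\{v<1/2\}$. Then $\int(1-v)\,dP\le\zeta$, so $P(B)\le2\zeta$. Define $v'$ from $r'$ in the same way. We have
$$Q=w^{-1}v'P,\qquad 1+K(x,y)=\frac{w\,r'(x,y)}{v'(x)v'(y)}.$$
Points with $v'=0$ carry no mass and are ignored.

(a) Take $r'=r\,1_{B^c\times B^c}$. The mass lost is at most $2\int_Bv\,dP\le2\zeta$, so $w\ge1-3\zeta$. On $B^c$ we have $v'\ge1/2-2\zeta\ge0.48$, which gives $|K|\le4$.

The normalized pair law is within $1-w$ of $P\otimes P$ in total variation, and $Q$ is within $1-w$ of $P$. So the pair law is within $3(1-w)\le9\zeta$ of $Q\otimes Q$, that is, $\|K\|_1\le18\zeta$. Thus $\|K\|_p^p\le4^{p-1}\cdot18\zeta\le4^p\cdot5\zeta$.

(b) Take $r'=r\,(1-1_{B\times B})$. The mass lost is at most $4\zeta^2$, and $v'=v$ on $B^c$. Since $r'\le1$,
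$$1+\|K\|_2^2\le\iint\frac{r'(x,y)}{v'(x)v'(y)}\,dP(x)\,dP(y).$$
Each of $B\times B^c$ and $B^c\times B$ contributes at most $2P(B)$. On $B^c\times B^c$ we use $2/(v(x)v(y))\le v(x)^{-2}+v(y)^{-2}$. That part is then at most
$$\int_{B^c}v^{-1}\,dP\le P(B^c)+2\int_{B^c}(1-v)\,dP.$$
As $P(B)\le2\int_B(1-v)\,dP$, the total is at most $1+6\zeta$. $\square$

We can now state the main inequality.

**Theorem 1.** *Let $0<\eta\le1/100$, let $k$ be a positive integer with $\mu\alpha^k\le\eta$, and let $n=2^J$ with $J\ge1$. Put*
$$s=n-\lfloor\eta n\rfloor,\qquad \rho=\min\{\eta,\ e^{-\eta n/J}\}.$$
*There is a set $T\subseteq\{1,\dots,53kn\}$ of $n$ times, depending only on $k$ and $n$, with the following property. For every stationary sequence satisfying Assumption 1, there are a probability measure $Q\le(1+\eta)P$ and distinct random times $i_1,\dots,i_s\in T$ such that, for every measurable $F:Z^s\to[0,1]$,*
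$$\mathbb E\,F(z_{i_1},\dots,z_{i_s})\le u+\eta\sqrt u,\qquad\text{where }u=\int F\,dQ^s+\rho.\tag{2}$$

**Proof.** *Step 1: the times.* For $0\le j<J$ put
$$l_j=(j+2)^3+\lceil2^j/J\rceil,\qquad g_j=kl_j.$$
Since $\mu\ge1$, we have $\beta(g_j)\le\eta^{l_j}$. Define
$$T_0=\{0\},\qquad T_{j+1}=T_j\cup(T_j+\max T_j+g_j).$$
Then $|T_j|=2^j$, and
$$\max T_J=kn\sum_{j<J}l_j2^{-j-1}\le kn\,(51+\tfrac12+1).$$
So $T=1+T_J$ lies in $\{1,\dots,53kn\}$.

Let $P_j$ be the law of the block $(z_i)_{i\in T_j}$ on $Z_j=Z^{2^j}$. We view an element of $Z_{j+1}$ as a pair of elements of $Z_j$. By stationarity and Definition 1,
$$d_{TV}(P_{j+1},P_j\otimes P_j)\le\beta(g_j).\tag{3}$$

*Step 2: the deletion rule.* We construct measures $\nu_j\le P_j$ downwards from $\nu_J=P_J$. Write $\omega_j=1-|\nu_j|$ and $Q_j=\nu_j/|\nu_j|$. We maintain
$$\omega_j\le6\eta^{l_j}\qquad(0\le j<J).\tag{4}$$

Given $\nu_{j+1}$, let $R_j$ be its symmetrization under exchange of the two halves. It is dominated by the symmetrization of $P_{j+1}$. By (3), the minimum of the measures $R_j$ and $P_j\otimes P_j$ has mass at least $1-\zeta_j$, where
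$$\zeta_j=\omega_{j+1}+\beta(g_j)\le2\eta^{l_j}.$$
The last inequality uses $\omega_J=0$ when $j=J-1$, and otherwise uses (4) and $l_{j+1}\ge l_j+1$.

Apply Lemma 3(a) to the density $r$ of this minimum with respect to $P_j\otimes P_j$. We obtain a symmetric measure $R_j'=r'(P_j\otimes P_j)\le R_j$ and a function $K_j$. Let $\nu_j$ be the marginal of $R_j'$. Then $\nu_j\le P_j$ and $\omega_j\le3\zeta_j$, which gives (4). In particular, $Q:=Q_0\le(1+\eta)P$.

Define a random operation $\mathcal T_j$ on finite lists of elements of $Z_{j+1}$. Independently for each element, exchange its halves with probability $1/2$, and keep the resulting pair $(x,y)$ with probability $(dR_j'/dR_j)(x,y)$. Then list the halves of all kept pairs in uniformly random order.

Start with the list whose only element is $(z_i)_{i\in T}$, and apply $\mathcal T_{J-1},\dots,\mathcal T_0$. The result is a list of observations taken at distinct times of $T$. If its length is at least $s$, let $i_1,\dots,i_s$ be the times of its first $s$ entries. Otherwise let them be the first $s$ times of $T$.

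*Step 3: comparison with i.i.d. lists.* Define auxiliary counts by $N_J=1$ and $N_j=2(N_{j+1}-X_j)$. Here, given the earlier counts, $X_j$ is binomial with parameters $N_{j+1}$ and
$$q_j=1-|\nu_j|/|\nu_{j+1}|\le\omega_j.$$
Let $\Lambda_j$ be the law of a list of $N_j$ elements that, given $N_j$, are i.i.d. with law $Q_j$. The actual starting list has law $\Lambda_J$.

Put $p_j=(j+2)^2$. By Lemma 3(a),
$$(p_j-1)\|K_j\|_{p_j}\le4p_j(10\eta^{l_j})^{1/p_j}\le7.2\,(j+2)^2\eta^{j+2}<0.003.$$
Suppose that $\mathcal T_j$ is applied to a list of law $\Lambda_{j+1}$. The output length has the law of $N_j$. Given that length, the kept pairs are i.i.d. with law $R_j'/|R_j'|$. We apply Lemma 2 for each length separately. The output therefore has a density $G_j$ with respect to $\Lambda_j$, and
$$\|G_j-1\|_{L^{p_j}(\Lambda_j)}\le b_j:=8(j+2)^2\eta^{j+2}.$$
Note that $\sum_jb_j\le33\eta^2\le\eta/3$.

Let $F_0$ be the function on lists that equals $F$ of the first $s$ entries when the length is at least $s$, and equals $1$ otherwise. Let $F_{j+1}(\mathbf x)=\mathbb E\,F_j(\mathcal T_j\mathbf x)$ and $u_j=\int F_j\,d\Lambda_j$. Every $F_j$ takes values in $[0,1]$, and the left side of (2) is at most $u_J$. By Hölder's inequality,
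$$u_{j+1}=\int F_jG_j\,d\Lambda_j\le u_j+b_ju_j^{1-1/p_j}\le(1+b_j)u_j^{1-1/p_j}.\tag{5}$$
We have $\prod_j(1+b_j)\le2$ and $\prod_{j\ge0}(1-1/p_j)=1/2$. Iterating the last bound in (5) therefore gives $u_j^{1-1/p_j}\le2\sqrt{u_0}$ for every $j<J$. Summing the first bound then gives
$$u_J\le u_0+\eta\sqrt{u_0}.$$
Also $u_0\le\int F\,dQ^s+\mathrm{Prob}\{N_0<s\}$. It remains to show that the last probability is at most $\rho$.

*Step 4: the number of deletions.* Put $W=n-N_0=\sum_j2^{j+1}X_j$. The event $N_0<s$ is the event $W>\eta n$. Since $\mathbb EW=n\omega_0$, Markov's inequality gives
$$\mathrm{Prob}\{N_0<s\}\le\omega_0/\eta\le\eta.\tag{6}$$

For the exponential bound take $t=2/J$. As $e^4<1/\eta$, (4) gives $q_je^{t2^{j+1}}\le6\eta^{(j+2)^3}$. We condition successively, and use $N_{j+1}\le n2^{-j-1}$ and $e^x-1\le xe^x$. This gives
$$\mathbb Ee^{tW}\le\exp\Bigl(\sum_jn2^{-j-1}q_j(e^{t2^{j+1}}-1)\Bigr)\le\exp\Bigl(6nt\sum_j\eta^{(j+2)^3}\Bigr)\le e^{nt\eta/2}.$$
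Hence $\mathrm{Prob}\{W>\eta n\}\le e^{-nt\eta/2}=e^{-\eta n/J}$. $\square$

Theorem 1 applies directly to monotone properties of a sample, including properties that a few adversarial deletions would destroy.

**Corollary 1.** *In the setting of Theorem 1, consider a measurable property of finite multisets that is preserved when points are added. Suppose that, for every probability measure $Q\le(1+\eta)P$, an i.i.d. sample of size $s$ from $Q$ lacks the property with probability at most $\delta$. Then $\{z_1,\dots,z_{53kn}\}$ lacks it with probability at most $\delta+\rho+\eta\sqrt{\delta+\rho}$.*

**Proof.** Take for $F$ the indicator of lacking the property. $\square$

The rule in Step 2 uses the law of the process. The next result shows that this cannot be avoided. The logarithm in the blocking method is necessary for any rule that selects one nearly i.i.d. subsample from the data alone.

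**Proposition 1.** *Let $m\ge5$ and $m\le N\le(m-1)\ln((m-1)/3)/\ln(1/\alpha)$. Let $Z$ have $c^2$ points, where $c\ge50N^2$ is an integer, and let $P$ be uniform on $Z$. Consider any randomized rule that selects $m$ distinct times after seeing $z_1,\dots,z_N$. There is a stationary Markov chain with marginal $P$ and $\beta(l)\le\alpha^l$ for which the law of the selected sample is at total variation distance at least $0.9$ from $Q^m$, for every probability measure $Q\le2P$.*

**Proof.** Partition $Z$ into $c$ classes of size $c$. At each step, with probability $\alpha$, draw the next state uniformly from the current class. Otherwise *refresh*, that is, draw it from $P$. This chain has $\beta(l)\le\alpha^l$.

Choose the partition uniformly at random. Given the refresh times, the law of $(z_1,\dots,z_N)$ is invariant under permutations of $Z$, and the observations are distinct with probability at least $1-N^2/c$. So this law is within $0.02$ of the uniform law on distinct tuples. Up to an error of $0.02$, the selected times are therefore independent of the refresh times.

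The gaps $h_1,\dots,h_{m-1}$ between consecutive selected times sum to at most $N$. By convexity, $\sum_i\alpha^{h_i}\ge(m-1)\alpha^{N/(m-1)}\ge3$. Thus, with probability at least $1-e^{-3}-0.02>0.93$, some gap contains no refresh, and two selected points share a class. The same bound holds for some fixed partition. Under $Q^m$, two points share a class with probability at most $m^2/c\le0.02$. $\square$

## 4. Estimates of the error bounds

The hidden sample cannot be identified, but there are few possibilities for it. Given an algorithm $A$ that uses $m$ examples, and $0<\varepsilon\le1$, put
$$\eta=(\varepsilon/20)^3,\qquad k=\left\lceil\frac{3\ln(20\mu/\varepsilon)}{\ln(1/\alpha)}\right\rceil.\tag{7}$$
Then $\mu\alpha^k\le\eta$. Let $n=2^J$ satisfy $2m\le n<4m$, and take $s$ and $T$ from Theorem 1. The algorithm $\widetilde A$ has two stages.

1. For every $I\subseteq T$ with $|I|=s$, draw $m$ distinct times from $I$ uniformly at random, in random order. Run $A$ on the observations at these times, and call the output $f_I$.
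2. Return a candidate $\hat f\in\{f_I\}$ with the least empirical risk on the observations at the times $T+54kn$.

This uses the first $107kn\le428km$ observations.

**Theorem 2.** *Let the loss take values in $[0,1]$, and let $A$ be any algorithm that uses $m$ examples. For every stationary sequence satisfying Assumption 1 there is a probability measure $Q\le(1+\eta)P$ such that the output $\hat f$ of $\widetilde A$ has the following properties, where $S'$ is an i.i.d. sample of size $m$ from $Q$.*

*(i) $\ \mathbb E\,\mathcal E_P(\hat f)\le\mathbb E\,\mathcal E_Q(A(S'))+\varepsilon/2$.*

*(ii) For every real $t$, with $\delta=\mathrm{Prob}\{\mathcal E_Q(A(S'))>t\}$,*
$$\mathrm{Prob}\{\mathcal E_P(\hat f)>t+\varepsilon/2\}\le\delta+\eta\sqrt\delta+6\exp\Bigl(-\frac{\eta m}{\log_2(4m)}\Bigr).$$

**Proof.** Apply Theorem 1 at the times $T$ and at the times $T+54kn$. By stationarity, the same $Q$ serves for both. We use separate auxiliary randomness for the two applications and for $\widetilde A$. Let $I^*$ be the set of hidden times in the first window, and let $V$ be the hidden sample in the second. Put
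$$\Gamma=\max_I\,(\mathcal E_Q-\mathcal E_V)(f_I)-\min_I\,(\mathcal E_Q-\mathcal E_V)(f_I)\in[0,2].$$
The empirical risk used in stage 2 differs from $\mathcal E_V$ by at most $\eta$. So $\mathcal E_V(\hat f)\le\mathcal E_V(f_{I^*})+2\eta$, and Remark 1 gives
$$\mathcal E_P(\hat f)\le\mathcal E_Q(f_{I^*})+\Gamma+3\eta.\tag{8}$$

The number $M$ of candidates satisfies
$$\ln M\le\eta n\ln(e/\eta)\le\varepsilon^2n/800,$$
because $\varepsilon(1+\ln8000+3\ln(1/\varepsilon))\le10$ on $(0,1]$. Also $s\ge0.99n$. For fixed candidates, regard $\Gamma$ as a function of $V\in Z^s$. Hoeffding's lemma and the usual bounds for a finite maximum give
$$\int\Gamma\,dQ^s\le\sqrt{\frac{2\ln M}s}\le0.06\,\varepsilon,\tag{9}$$
$$Q^s\{\Gamma>\varepsilon/3\}\le2Me^{-s\varepsilon^2/18}\le2e^{-n\varepsilon^2/20}.\tag{10}$$

The two windows are at least $kn$ steps apart. Making them independent changes the expectation of any $[0,1]$-valued function by at most $\beta(kn)\le\eta^n$. After that change we may condition on the candidates and apply (2) to $V$.

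(i) Since $\rho\le\eta$, inequality (2) implies
$$\mathbb E\,F(z_{i_1},\dots,z_{i_s})\le\int F\,dQ^s+\varepsilon/50.\tag{11}$$
Let $F(x_1,\dots,x_s)$ be the expected $Q$-risk of $A$ when it is run on $m$ of the points $x_i$, drawn without replacement. Then $\int F\,dQ^s=\mathbb E\,\mathcal E_Q(A(S'))$, so
$$\mathbb E\,\mathcal E_Q(f_{I^*})\le\mathbb E\,\mathcal E_Q(A(S'))+\varepsilon/50.$$
Taking $F=\Gamma/2$ in (11) and using (9), we get $\mathbb E\,\Gamma\le0.1\varepsilon+2\eta$. By (8), the total added error is at most $0.12\varepsilon+5\eta\le\varepsilon/2$.

(ii) Put $x=e^{-\eta n/(2J)}$, so that $\rho\le x^2$ and $\eta^n\le x$. Let $F$ now be the probability that the $Q$-risk of $A$ on a random subsample exceeds $t$. By (2),
$$\mathrm{Prob}\{\mathcal E_Q(f_{I^*})>t\}\le\delta+x^2+\eta\sqrt\delta+\eta x.$$
The right side of (10) is at most $2x^2$, so (2) also gives
$$\mathrm{Prob}\{\Gamma>\varepsilon/3\}\le\eta^n+3x^2+\sqrt3\,\eta x.$$
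These two bounds sum to at most $\delta+\eta\sqrt\delta+6x$. Outside both events, (8) gives $\mathcal E_P(\hat f)\le t+\varepsilon/3+3\eta\le t+\varepsilon/2$. Finally, $n\ge2m$ and $J\le\log_2(4m)$. $\square$

For Tikhonov regularization we obtain the following transfer of oracle inequalities. It places no condition on the penalty or on the capacity of $\mathcal H$.

**Corollary 2.** *In the setting of Theorem 2, let $A$ be the algorithm (1). Suppose that, for every probability measure $Q\le2P$, an i.i.d. sample $S'$ of size $m$ from $Q$ satisfies*
$$\mathcal E_Q(f_{S',\lambda})\le\inf_{f\in\mathcal H}\{\mathcal E_Q(f)+\lambda\Omega(f)\}+\varepsilon$$
*with probability at least $1-\delta$. Then the output of $\widetilde A$ satisfies*
$$\mathcal E_P(\hat f)-\mathcal E^*\le D(\lambda)+2\varepsilon$$
*with probability at least $1-\delta-\eta\sqrt\delta-6\exp(-\eta m/\log_2(4m))$.*

**Proof.** In Theorem 2(ii), let $t$ be the right side of the assumed inequality. By Remark 1, $t\le\mathcal E^*+D(\lambda)+\eta+\varepsilon$. $\square$

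**Remark 2.** (i) The spacing $k$ depends on neither $m$ nor $\delta$.

(ii) Since $Q$ is absolutely continuous with respect to $P$, realizability is preserved. For instance, a partial concept class of VC dimension $d$ can be learned in the realizable case with expected error $O(d/m)$, although uniform convergence may fail (Alon et al., 2021). For fixed $\mu$ and $\alpha$, Theorem 2 gives expected error $\varepsilon$ from $O((d/\varepsilon)\ln(1/\varepsilon))$ observations. Blocking gives $O((d/\varepsilon)\ln(d/\varepsilon))$.

(iii) Stationary geometrically ergodic Markov chains, and hidden Markov models built on them, satisfy Assumption 1 (see Vidyasagar, 2003). The results apply to them whenever bounds on $\mu$ and $\alpha$ are available.

We next determine the largest possible gap between the two sample complexities. The lower bound uses the familiar device of rare states that are held for a long time.

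**Theorem 3.** *Let $0<\varepsilon\le10^{-4}$ and $\kappa=\lceil\ln(\mu/\varepsilon)/\ln(1/\alpha)\rceil$. Every learning problem with a loss in $[0,1]$ satisfies*
$$m_\beta(2\varepsilon)\le1712\,\kappa\,m_{\rm iid}(\varepsilon).$$
*Conversely, for every $d\ge1$, least squares regression on $d+1$ input points with binary labels satisfies*
$$m_{\rm iid}(\varepsilon)\le\frac{2d}\varepsilon,\qquad m_\beta(2\varepsilon)\ge\frac{\kappa d}{320\,\varepsilon}\ge\frac{\kappa}{640}\,m_{\rm iid}(\varepsilon).$$

**Proof.** For $\varepsilon\le10^{-4}$, the integer $k$ in (7) is at most $4\kappa$. Apply Theorem 2(i) to an algorithm that attains $m_{\rm iid}(\varepsilon)$. By Remark 1, the expected excess risk under $P$ is at most $\varepsilon+\varepsilon/2+\eta\le2\varepsilon$. This proves the upper bound.

For the converse, let $Z=\{0,\dots,d\}\times\{0,1\}$. Let $\mathcal H=\mathcal W$ consist of all functions from $\{0,\dots,d\}$ to $[0,1]$, and let $\ell(f,(x,y))=(f(x)-y)^2$.

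*The i.i.d. bound.* Use (1) with $\Omega(f)=\sum_xf(x)^2$ and $\lambda=1/m$. If $x$ occurs $n_x$ times, then $f_{S,\lambda}(x)$ is the sum of its labels divided by $n_x+1$. Given $n_x$, its mean squared error is at most $1/(n_x+1)$. If $x$ has probability $\pi_x>0$, then $\mathbb E[1/(n_x+1)]\le1/((m+1)\pi_x)$. So the expected excess risk is at most $(d+1)/(m+1)$, and $m_{\rm iid}(\varepsilon)\le2d/\varepsilon$.

*The process.* Put
$$\theta=40\varepsilon,\qquad L=1+\left\lfloor\frac{\ln(\mu/(2\theta))}{\ln(1/\alpha)}\right\rfloor.$$
Since $\mu/\varepsilon\ge80^2$, we have $\ln(\mu/(2\theta))\ge\frac12\ln(\mu/\varepsilon)$, and hence $L\ge\kappa/2$.

Let $(\xi_i)$ be i.i.d., taking each value in $\{1,\dots,d\}$ with probability $\theta/(Ld)$ and the value $0$ otherwise. Let $x_t$ be the last nonzero value among $\xi_{t-L+1},\dots,\xi_t$, or $0$ if there is none. Fix labels $\sigma(1),\dots,\sigma(d)\in\{0,1\}$, put $\sigma(0)=0$, and let $z_t=(x_t,\sigma(x_t))$. This is a stationary hidden Markov model with finitely many states.

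For $l\ge L$ we have $\beta(l)=0$. For $l<L$, the past and the future share fewer than $L$ of the variables $\xi_i$. Replace these by independent copies when computing the future. The new future has the same law and is independent of the past. It differs from the old one only if a shared variable or a copy is nonzero. Thus $\beta(l)\le2\theta\le\mu\alpha^{L-1}\le\mu\alpha^l$, and Assumption 1 holds.

*The lower bound.* Each $x\ge1$ has marginal probability at least $(1-e^{-\theta})/d\ge\theta/(2d)$. If $N\le Ld/(4\theta)$, then $x$ appears among $x_1,\dots,x_N$ with probability at most $(N+L)\theta/(Ld)\le1/2$.

Choose the labels by independent fair coins. At a point that has not appeared, every algorithm has expected loss at least $1/4$. The least risk in $\mathcal H$ is zero. So the expected excess risk, averaged over the labels, is at least
$$d\cdot\frac\theta{2d}\cdot\frac12\cdot\frac14=\frac\theta{16}>2\varepsilon.$$
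The same then holds for some fixed labels. Hence $m_\beta(2\varepsilon)>Ld/(4\theta)\ge\kappa d/(320\varepsilon)$. $\square$

**Remark 3.** The same process shows that $Q$ cannot be replaced by $P$ in Theorem 1. Fix $k$ and take $\theta=10/n$, so that $L\to\infty$ as $n\to\infty$. The probability that one of the first $53kn$ inputs is nonzero then tends to $0$. An i.i.d. sample of size $s$ from $P$ contains a nonzero input with probability above $0.99$.

The method also applies to polynomial mixing, where blocking needs order $m^{1+1/\gamma}\varepsilon^{-1/\gamma}$ observations. We do not claim that the exponent of $\varepsilon$ below is optimal.

**Proposition 2.** *Let the loss take values in $[0,1]$, and let $\mu,\gamma>0$ and $0<\varepsilon\le1$. For every algorithm $A$ that uses $m$ examples, there is an algorithm that uses at most $Cm\varepsilon^{-4/\gamma}$ observations and satisfies the conclusion of Theorem 2(i) for every stationary sequence with $\beta(l)\le\mu l^{-\gamma}$. Here $C$ depends only on $\mu$ and $\gamma$.*

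**Proof.** Keep $\eta=(\varepsilon/20)^3$, and take $k=\lceil C_2\varepsilon^{-4/\gamma}\rceil$ with $C_2=C_2(\mu,\gamma)$ large. Repeat the proof of Theorem 1 with gaps $g_j=k2^{\lfloor j/2\rfloor}$, exponents $p_j=2$, and Lemma 3(b) in place of Lemma 3(a). Then $\max T_J\le1.5kn$, and
$$\sum_{i\ge j}\beta(g_i)\le\tau_j:=C_1k^{-\gamma}2^{-\gamma j/2},$$
where $C_1$ depends only on $\mu$ and $\gamma$. For $C_2$ large we have $\sum_j\tau_j\le1/200$.

Now $\zeta_j=\omega_{j+1}+\beta(g_j)$ and $\omega_j\le\zeta_j+4\zeta_j^2$. By downward induction,
$$\zeta_j\le\tau_j+4\sum_{i>j}\zeta_i^2\le\tau_j+16\,\tau_j\sum_i\tau_i\le2\tau_j\le1/100.$$
Hence $\omega_0\le3\tau_0$ and $\|K_j\|_2^2\le12\tau_j$, and Lemma 2 allows $b_j=4\sqrt{\tau_j}$. The first inequalities in (5) and (6) give
$$\mathbb E\,F(z_{i_1},\dots,z_{i_s})\le\int F\,dQ^s+\frac{3\tau_0}\eta+4\sum_j\sqrt{\tau_j}.$$
Since $\tau_0\le C_1C_2^{-\gamma}\varepsilon^4$, a large $C_2$ ensures (11), $Q\le(1+\eta)P$ and $\beta(kn)\le\eta$. Apart from stationarity, these are the only properties of the process used in the proof of Theorem 2(i). $\square$

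## 5. Conclusions

A stationary geometrically β-mixing sequence, read at suitable times with bounded average spacing, is close to an i.i.d. sample from a slightly reweighted marginal together with a few added points. It follows that every distribution-free learning problem with a bounded loss needs at most $O(\ln(1/\varepsilon))$ times as many mixing observations for accuracy $2\varepsilon$ as it needs i.i.d. examples for accuracy $\varepsilon$. This factor does not depend on the complexity of the problem. Least squares regression with hidden Markov data shows that it is of the right order, including its dependence on $\mu$ and $\alpha$. This answers the question of Zou et al. (2011) at the level of worst-case sample complexity.

The guarantee is for a searched and validated version of the given algorithm, and not for the plain estimator (1). The search makes up to $e^{O(\varepsilon^2m)}$ calls, and we do not know whether a computationally efficient conversion can achieve the same factor. Our results also do not identify which individual problems must pay the logarithm.
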